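# Bounded-Degree Nearest-Neighbor Graphs Determine Density and Geometry in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a density on $\mathbb R^d$, and of the distances between $n$ points sampled from it, when only the unweighted directed $k$-nearest-neighbor graph is observed. Existing guarantees require $k\gg n^{2/(d+2)}$, and it has been asked whether $k$ can be as small as the connectivity scale $\log n$. We prove that for $d\ge3$ a constant $k$, depending only on $d$, suffices. A polynomial-time estimator recovers density and distances, up to the unavoidable scale factors, with error $n^{-c}$ at every vertex of the largest component outside a vanishing boundary layer. The estimator relays a coordinate frame across scales using two-hop neighbor counts. Whenever a relay decision is made with a gap, it equals the noise-free decision, and an exact symmetry removes the bias.

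## I. Introduction

Many learning methods retain only which data points are nearest neighbors of which. Von Luxburg and Alamgir [2] asked whether this information determines the sampling density. They proposed to estimate its gradient from local asymmetries of the graph and to integrate along paths. Terada and von Luxburg [4] built on this proposal for ordinal embedding; see also [5].

Hashimoto, Sun, and Jaakkola [3] recovered density and distances in every dimension, under an equicontinuity hypothesis, when $k=\omega(n^{2/(d+2)}\log^{d/(d+2)}n)$. They left open how small $k$ can be, noting that their experiments succeed near $k=\log n$ and with $k=50$.

Shortest paths alone do not answer the question, since they measure a metric reweighted by the unknown density [6] and are distorted by the boundary [7]. Averaging local asymmetries faces a different obstacle. For fixed $k$, each asymmetry has mean of order $n^{-1/d}$ and noise of order one. It must be expressed in a common coordinate system, which is estimated from the same edges. The resulting correlation can be far larger than the signal.

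We remove this bias with an idea of Lee and Panagou [1]. In their Byzantine-resilient learning algorithm, two-hop counts lie either well above or well below an acceptance threshold. Bounded errors then change no decision, so acceptance is symmetric and unbiased. A geometric graph has no such gap everywhere. We show that a gap at *one* of many nested scales is enough.

Other ingredients have known origins. Common-neighbor counts are an established tool for latent distances [8]. Our metric estimates adapt first-passage percolation arguments [9]–[11], and selection by a random order and a random radius comes from metric partitioning [12].

**Contributions.**

- We recover the density for $d\ge3$ and $k_0(d)\le k\le n^{o(1)}$, at a polynomial rate (Theorem 1). This covers $k\asymp\log n$ as well as fixed $k$.
- We recover Euclidean distances under the same conditions (Theorem 2).

The dimensions $d\le2$ are not covered, and we do not optimize $k_0$ or the rate.

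## II. Notation

We write $B(z,t)$ for a Euclidean ball and $v_d$ for the volume of the unit ball. Vertices are identified with their positions. Exponents and $k_0$ depend only on $d$. Constants $C,c$ in bounds involving the sampling density may also depend on it. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. Throughout, $n$ is large.

## III. Preliminaries

**Assumption 1.** The set $\Omega\subset\mathbb R^d$, $d\ge3$, is bounded, open, and convex. The points $X_1,\dots,X_n$ are i.i.d. with density $p$ on $\Omega$, and $\log p$ has bounded first and second derivatives. Moreover, $k_0(d)\le k\le n^{o(1)}$.

Let $A_{av}=1$ if $v$ is among the $k$ nearest neighbors of $a$, and $A_{av}=0$ otherwise. Let $V^*$ be the largest weakly connected component, and let $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\}$.

**Problem 1** ([2], [3]). Given only $A$ and $d$, estimate $p(X_a)$ and $|X_a-X_v|$, each up to a common factor.

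**Definition 1 (Two-hop metric).** Let $\mathcal B_a=\{a\}\cup\{v:A_{av}=1\}$. Let $\Psi(t)$, $0\le t\le2$, be the volume fraction shared by two unit balls with centers at distance $t$. If $\mathcal B_a\cap\mathcal B_v\ne\emptyset$, join $a$ and $v$ by a *link* of length
$$\max\{1/2,\ \Psi^{-1}(|\mathcal B_a\cap\mathcal B_v|/(k+1))\}.$$
Paths consist of links, and $D$ is the shortest-path metric. Given a radius $b$, a vertex is *live* if its component has Euclidean diameter at least $10b$.

Proposition 2 provides an intensity $\nu_k$, with $\nu_kv_d/k\to1$ as $k\to\infty$, at which $D$ is asymptotic to Euclidean distance.

We use four standard facts.

- **(T1)** Mecke's formula [13]. For a Poisson process $\omega$ of intensity $\nu$, the expected sum of $F(x,\omega)$ over $m$-tuples $x$ of distinct points is $\int\mathbb EF(x,\omega\cup x)\prod\nu(x_i)\,dx$.
- **(T2)** The likelihood ratio of Poisson intensity $\nu$ to $\nu'$ is $e^{\int(\nu'-\nu)}\prod_{x\in\omega}\nu(x)/\nu'(x)$. Its second moment is $\exp\int(\nu-\nu')^2/\nu'$. On a set of probability $q$, an i.i.d. sample and its Poissonization are within total variation $q$ [14].
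- **(T3)** Talagrand's inequality [9]. Let $F$ be a function of independent coordinates. Suppose that each $\omega$ has a set of at most $N$ coordinates such that $F(\omega')\le F(\omega)+\lambda m$ whenever $\omega'$ differs from $\omega$ in $m$ of them. Then $\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/(4N\lambda^2)}$.
- **(T4)** The Phragmén–Brouwer property [15]. If none of finitely many disjoint closed subsets of $\mathbb R^d\cup\{\infty\}$ separates two points, neither does their union.

## IV. Method

A *frame* is a tuple of $d+1$ vertices forming an almost regular simplex. Distances to a frame give coordinates. A *probe* uses these coordinates to select a smaller frame, and repeats until it can measure one local asymmetry. A random sign at each scale supplies the symmetry used in the analysis.

### A. The Estimator

Choose, in this order and depending only on $d$, large constants $K$ and $M$, a small constant $\alpha$, and a large $k_0$. Put $\ell_j=K^j$. Let $I$ and $J$ be maximal subject to
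$$R:=\ell_I\le n^{1/(20d^3)},\qquad L:=\ell_J(k/n)^{1/d}\le R^{-10d}.$$
Set
$$\theta_j=\alpha\min(\ell_{j+1},R)^{-1/4},\qquad \eta_j=\theta_j\ell_{j+1},\qquad w_j=\sqrt{\theta_j}\,\ell_j .$$
Thus $\eta_j\ll w_j\ll\ell_j/K$.

A simplex $(q_0,\dots,q_d)$ is in *standard position* if its centroid is $0$ and each $q_i-q_0$ has positive $i$th coordinate and zero later coordinates. Let $(s_i)$ be the regular simplex in standard position with $|s_i|=1$. Fix an orthogonal matrix $W$, before choosing $K$, with $Ws_i\ne\pm s_{i'}$ for all $i,i'$.

A frame $Q_{j+1}=(q_i)$ is *valid* if all $D(q_i,q_{i'})$, $i\ne i'$, are within a factor $1\pm1/(2K)$ of $\ell_{j+1}|s_0-s_1|$. Let $(\hat q_i)$ be the simplex in standard position with these side lengths. Define $\hat\iota(v)$ as the solution $y$ of the linear system
$$|y-\hat q_i|^2-|y-\hat q_0|^2=D(v,q_i)^2-D(v,q_0)^2,\qquad i=1,\dots,d.$$
A vertex $v$ is *located* if $D(v,q_i)\le\min\{2\ell_{j+1},|\hat\iota(v)-\hat q_i|+w_j\}$ for all $i$.

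**Algorithm 1 (Probe from $Q_J$).** Draw independent uniform signs $\varepsilon_j$, offsets $u_j\in B(0,\ell_j)$, and thresholds $h_j\in[w_j,2w_j]$. Give each vertex an independent uniform mark for each pair $(j,i)$. For $j=J-1,\dots,0$, perform step $j$:

1. If $Q_{j+1}$ is invalid, stop with $T=0$. Otherwise put $\hat y_j(v)=\varepsilon_jW^\top(\hat\iota(v)-u_j)$.
2. If $j\ge1$, then for each $i$ *accept* the located vertices with $|\hat y_j(v)-\ell_js_i|\le h_j$, and select the one with the smallest mark. The selected vertices form $Q_j$. If some $i$ has no accepted vertex, stop with $T=0$.
3. If $j=0$, put $\varphi(x)=\min\{1,(3-|x|)_+\}$, and let $T$ be the projection onto $B(0,M)$ of
$$k^{-3/2}\sum_{a,v\text{ located}}\varphi(\hat y_0(a))\,\varphi(\hat y_0(v)-\hat y_0(a))\,(A_{av}-A_{va})\,(\hat y_0(v)-\hat y_0(a)).\tag{1}$$

Put $\xi=\varepsilon_0\cdots\varepsilon_{I-1}W^IT$, and return $\hat g=\varepsilon_I\cdots\varepsilon_{J-1}W^{J-I}\Gamma^{-1}\xi$, with $\Gamma$ defined below.

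With true distances in place of $D$, the maps $\hat\iota$ and $\hat y_j$ become isometries $\iota$ and $y_j$. Let
$$z_j=y_j^{-1}(0),\qquad B_j=B(z_j,10\ell_j),\qquad \mathcal C_j=B(z_j,12\ell_{j-1}).$$
We call $\mathcal C_j$ the *core* and the points $y_j^{-1}(\ell_js_i)$ the *targets*. Put $S_j=\sum_{x\in\omega\cap B_j}(x-z_j)$, where $\omega$ is the point configuration.

The *ideal probe* is given $y_I$ and the points in $B_I$. It selects $Q_I$ using $y_I$ instead of $\hat y_I$. Its candidates are the vertices that are live, with $b=R^{1/(100d)}$, in the graph built on $B_I\setminus B(z_I,R/2)$. It then performs steps $I-1,\dots,0$ on the graph built on $B_I$. Define
$$\Gamma=\mathbb E[\xi S_I^\top]$$
for the ideal probe with $y_I=\mathrm{id}$ on a Poisson process of intensity $\nu_k$.

This matrix depends only on $(n,k,d)$. Simulation approximates $\nu_k$, by (8) below, and then $\Gamma$ to any inverse-polynomial accuracy in polynomial time. We treat $\Gamma$ as known.

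**Algorithm 2 (Log-density estimate).**

1. For every valid frame $Q$ at scale $\ell_J$, average $n$ independent probes to obtain $\bar g$. Let $\Delta(Q)$ be $\bar g\cdot(\hat q_1-\hat q_0)$, clipped to $\pm L\log n$.
2. Let $\tilde f$ minimize $\sum_Q|f(q_1)-f(q_0)-\Delta(Q)|$.
3. With $\delta=R^{-1/(40(d+1))}$, output the median $\hat f(a)$ of $\tilde f$ over $\{v:D(a,v)\le\delta(n/k)^{1/d}\}$.

For fixed $d$, this takes polynomial time.

### B. Regular Configurations

**Definition 2 (Regularity).** Let $\ell=\ell_{j+1}$, $\eta=\eta_j$, and $b=\min(\ell,R)^{1/(100d)}$. A configuration is *$(z,\ell)$-regular* if the graph built on its points in $B(z,9\ell)$ satisfies the following.

- **(R1)** Every ball of radius $b$ in $B(z,9\ell)$ contains more than $k+1$ points.
- **(R2)** Every path in $B(z,8\ell)$ from $a$ to $v$ has length at least $|a-v|-\eta$. Live vertices $a,v\in B(z,2\ell)$ are joined by such a path of length at most $\max(|a-v|,\ell/2)+\eta$.
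- **(R3)** Every ball of radius $t\in[\eta,\ell]$ centered in $B(z,2\ell)$ contains at most $Ckt^d$ points and at least $ck(t/b)^d$ live vertices. If $j=0$, all vertices in $B(z,2\ell)$ are live.

Step $j$ is *regular* if $\omega$ is $(z_j,\ell_{j+1})$-regular. It is *regular off the core* if $\omega$ agrees outside $\mathcal C_j$ with such a configuration, called a *completion*.

By (R1), this graph agrees with the full graph on $B(z,8\ell)$.

We first analyze a local model. Fix the positions of $Q_J$, with $q_0\in\Omega_{L\log^2n}$. Move $q_0$ to the origin, and choose the unit of length $r\asymp(k/n)^{1/d}$ so that the sample has intensity $\nu_k$ there. Replace the other points by a Poisson process on $B(0,20\ell_J)$. Its intensity satisfies
$$\nu=(1+O(L))\nu_k,\qquad|\nabla\log\nu|\le Cr,\qquad\|\nabla^2\log\nu\|\le Cr^2 .$$
Let $g$ be $\nabla\log\nu(0)$, expressed in the coordinates of $Q_J$.

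Section V, which does not involve the algorithm, shows that $(z,\ell)$-regularity fails with probability at most $\pi(\ell)$, where
$$\pi(\ell)\le C_\alpha e^{-\min(\ell,R)^c},\qquad \pi(\ell)\to0\ \text{ as }k\to\infty\text{ for fixed }\ell.\tag{2}$$

Let $\mathcal G$ be the event that $\omega$ is $(z,\ell_j)$-regular for all $|z|\le3\ell_J$ and $I\le j\le J$, and satisfies Proposition 1 on $B(0,15\ell_J)$ with $b=R^{1/(100d)}$. Its complement is negligible.

A frame is *proper* if its true side lengths are within a factor $1\pm1/K$ of the nominal ones. On $\mathcal G$, a valid $Q_J$ is proper by (R2), since components of non-live vertices are too small to contain it. We therefore assume that $Q_J$ is proper.

### C. Theoretical Analysis

**Lemma 1.** Let $Q_{j+1}$ be proper.

(a) Suppose that step $j$ is regular and $Q_{j+1}$ is valid. If $v$ is located with $|\hat y_j(v)|\le10\ell_j$, or live with $|y_j(v)|\le10\ell_j$, then it is both live and located, and $|\hat y_j(v)-y_j(v)|\le C_1\eta_j$.

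(b) Suppose that $j\ge1$ and step $j$ is regular off the core. Then validity and the accepted vertices are the same as in any completion. So are the liveness and estimated coordinates of vertices within $3w_j$ of a target. If $Q_{j+1}$ is valid, the step selects a vertex within $3w_j$ of each target.

*Proof.* A point $x\in B_j$ is well inside the simplex $Q_{j+1}$. Moving from $x$ in any direction therefore increases the distance to some $q_i$ at rate at least $c$. By convexity of the norm,
$$|v-q_i|\le|x-q_i|+t\ \text{ for all }i\quad\Longrightarrow\quad|v-x|\le Ct.\tag{3}$$

(a) By the lower bound in (R2) and (3), a located $v$ lies within $Cw_j$ of its estimated position. It is live because it is joined to the distant frame. In both cases, (R2) now gives all relevant distances up to $\eta_j$. Trilateration is Lipschitz in these distances, which proves the claim.

(b) By (R1), $\omega$ and its completion have the same links, apart from links inside $B(z_j,\zeta)$, where $\zeta=C(\ell_{j-1}+b+\eta_j)\ll\ell_j$. Apply (R2) before the first and after the last visit to this ball. In either configuration, a path from $v$ to $q_i$ that visits it has length at least
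$$|v-z_j|+|z_j-q_i|-C\zeta.\tag{4}$$
In particular, $D(v,q_i)\ge|v-q_i|-C\zeta$. By (3), every accepted vertex is then within $C(w_j+\zeta)$ of its target.

For all vertices that close to a target, the choice of $W$ makes (4) at least $|v-q_i|+c\ell_j$. The same holds when $v$ is another frame vertex. Thus the relevant shortest paths between live vertices avoid $B(z_j,\zeta)$ and have equal lengths in both configurations. The components of the relevant non-live vertices also avoid this ball. The last claim follows from (a) and (R3). ∎

A frame selected as in (b) is proper and consists of live vertices. It is therefore valid whenever the next step is regular, or regular off the core. Its coordinate map differs from $y_j$ by $O(\sqrt{\theta_j})$ in the linear part, and
$$|z_{j-1}-z_j|\le\ell_{j-1}+3w_j\le2\ell_{j-1},\qquad B_{j-1}\subset\mathcal C_j\subset B_j.\tag{5}$$

Let $U_j$ be the event that the probe produces $Q_j$ and that all steps so far are regular off the core. For the ideal probe, no regularity is required at step $I$. Write $U=U_{I+1}$ for the real probe, and let $U$ be the sure event for the ideal probe.

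By Lemma 1 and (5), changing the points in $B_j$ affects neither $U_{j+1}$ nor the frames $Q_m$ with $m>j$. Summing over $Q_{j+1}$ with (T1) lets us treat $B_j$ as a fixed ball. In particular, $B_j$ is *fresh*: on $U_{j+1}$, given the earlier steps, $y_j$, and the points outside $B_j$, the points inside are Poisson with intensity $\nu$.

We now introduce the gap condition.

**Definition 3 (Gap).** Step $j$ *has a gap* if, for each target, the live vertex of smallest mark within $h_j+C_1\eta_j$ of it lies within $h_j-C_1\eta_j$ of it.

Let $\rho_j$ reflect the marked points in $B_j$ through $z_j$. Let $\tau_j$ apply $\rho_j$ and flip $\varepsilon_j$. Call $j\in[1,I-1]$ *admissible* if $U_{j+1}$ holds, both $\omega$ and $\rho_j\omega$ are $(z_j,\ell_{j+1})$-regular, and step $j$ has a gap. Let $j^*$ be the smallest admissible index, or $\infty$ if there is none. Put
$$\Lambda_j=\prod_{x\in\omega\cap B_j}\nu(2z_j-x)/\nu(x).$$

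**Lemma 2.** For either probe, $\tau_j$ is an involution of $\{j^*=j\}$. It fixes the earlier frames, reflects the later ones, and negates $\xi$. For every bounded $\tau_j$-invariant $H$,
$$\mathbb E[H\xi\,;\,j^*=j]=\mathbb E[H\xi\,(1-\Lambda_j)_+\,;\,j^*=j].\tag{6}$$

*Proof.* The earlier frames are fixed by Lemma 1. Reflecting a point and flipping $\varepsilon_j$ leaves its $y_j$-coordinate unchanged. By (R1), the two graphs are isomorphic on $B(z_j,9\ell_j)$, so liveness near the targets and the gap are preserved.

The estimates $\hat y_j$ may differ between the two configurations. However, by Lemma 1(a) and the gap, both select exactly the vertices that true coordinates would select.

Later steps use only vertices within $D$-distance $3\ell_j$ of $Q_j$. These lie in $B(z_j,5\ell_j)$, so those steps are mirrored. Hence $T$ is unchanged and $\xi$ changes sign. The remaining admissibility conditions for smaller indices concern only points in $B_j$ and are mirrored too. Thus $j^*$ is preserved.

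By (T1) and (T2), $\mathbb EG=\mathbb E[(G\circ\tau_j)\Lambda_j]$ for $G$ supported on $\{j^*=j\}$. Also $\Lambda_j\circ\tau_j=1/\Lambda_j$. For $G=H\xi\min(1,\Lambda_j)\mathbf 1\{j^*=j\}$, this gives $\mathbb EG=-\mathbb EG$, which proves (6). ∎

**Lemma 3.** For either probe, $\mathbb P(U,\,j^*=\infty)$ is negligible. On $\{j^*<\infty\}$,
$$\|S_{j^*}\|_2\le C\sqrt k,\qquad\|(1-\Lambda_{j^*})_+\|_2\le Ckr.$$
The constants are independent of $\alpha$ once $k_0$ is large in terms of $\alpha$.

*Proof.* Consider a regular step $m\le I$, and condition on the positions and on $y_m$. Let $N(t)$ count live vertices within $t$ of a target. Given $h_m$, the gap fails at this target with probability
$$1-\frac{N(h_m-C_1\eta_m)}{N(h_m+C_1\eta_m)}\le\log\frac{N(h_m+C_1\eta_m)}{N(h_m-C_1\eta_m)}.$$
Average over $h_m$ and use (R3). The step lacks a gap with probability at most
$$C\frac{\eta_m}{w_m}\log(Cb^d)\le\ell_m^{-1/10}.\tag{7}$$

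On $U_{m+1}$, the center $z_m$ has conditional density at most $C\ell_m^{-d}$ on $B(z_{m+1},2\ell_m)$. Regularity at such a center is determined inside the fresh ball $B_{m+1}$. Hence $\omega$ or $\rho_m\omega$ is irregular at step $m$ with probability at most $C\pi(\ell_{m+1})$. For $m=I$, the same bound covers failure of the ideal probe to find $Q_I$.

If $j^*>j$, either such a failure occurs at some $m\ge j/2$, or every step in $[j/2,j]$ is regular and lacks a gap. Therefore, for $1\le j<I$,
$$\mathbb P(U,\,j^*>j)\le K^{-j^2/40}+C\sum_{j/2\le m\le I}\pi(\ell_{m+1}).$$
Taking $j=I-1$ proves the first claim.

By freshness, on $U_{j+1}$ we have $\|S_j\|_4\le C\sqrt k\,\ell_j^{d+1}$ and $\|\log\Lambda_j\|_4\le Ckr\ell_j^{d+1}$. Use $(1-\Lambda)_+\le|\log\Lambda|$, apply Cauchy–Schwarz on each event $\{j^*=j\}$, and sum. By (2) and dominated convergence, the terms involving $\pi$ contribute a vanishing amount to the constants as $k\to\infty$. ∎

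**Lemma 4.** $\|\Gamma^{-1}\|\le C/\sqrt k$.

*Proof.* **Part 1: True coordinates.** Let $T'(z)$ be the sum (1) over all vertices, with $v-z$ in place of $\hat y_0(v)$. It depends only on the points in $B(z,10)$. Let $S$ be the sum of the points in $B(0,10)$.

Put $\Phi(m)=\mathbb P(\mathrm{Poi}(m)<k)$, so that $-\Phi'$ is the Gamma$(k,1)$ density. Under the intensity $\nu(x)=\nu_ke^{\lambda\cdot x}$, (T1) gives
$$\mathbb ET'(0)=k^{-3/2}\iint\nu(x)\nu(x')\varphi(x)\varphi(x'-x)(x'-x)\big[\Phi(\nu B(x,t))-\Phi(\nu B(x',t))\big]\,dx\,dx',$$
where $t=|x'-x|$ and $\nu B$ is the mass of $B$.

The bracket vanishes at $\lambda=0$. Its gradient there is $-\Phi'(m)\,m\,(x'-x)$, with $m=\nu_kv_dt^d$. Differentiating at $\lambda=0$ shows that, as $k\to\infty$,
$$\mathbb E[T'(0)S^\top]=(\gamma+o(1))\sqrt k\,\mathrm{Id},\qquad\gamma=\frac1{dv_d}\int\varphi>0 .$$

Let $k^{3/2}Y(z)$ count pairs with $|a-z|\le3.1$, $|a-v|\le3.2$, and $A_{av}\ne A_{va}$. A given pair is asymmetric with probability at most $q(m)=Ce^{-c(m-k)^2/k}$, even after two points are added. Expand $Y^2$ using (T1), and bound joint probabilities by $\sqrt{q(m)q(m')}$. Since $\int\sqrt q\le C\sqrt k$, we obtain $\|Y\|_2\le C$.

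Also $|T'|\le3Y$ and $\|S\|_4\le C\sqrt k$. For large $M$, replacing $T'$ by its projection $T''$ onto $B(0,M)$ therefore changes $\mathbb E[T'S^\top]$ by at most $\gamma\sqrt k/10$.

**Part 2: Comparison.** Put $\xi'=\mathbf 1_{U_1}T''(z_0)$. The ball $B_0$ is fresh, and $T''$ has mean zero given the number of points in it. Hence
$$\mathbb E[\xi'S_I^\top]=\mathbb P(U_1)\,\mathbb E[T''(0)S^\top].$$

If all steps are regular, Lemma 1 gives $|\xi-\xi'|\le C\eta_0Y(z_0)+CM\sum_{j\le I}\sqrt{\theta_j}$. By (2), the probability that all steps are regular tends to one as $k\to\infty$. Thus $\|\xi-\xi'\|_2\le C\sqrt\alpha+o(1)$.

On $\{j^*=j\}$, the map $\tau_j$ preserves the homogeneous law, negates $\xi-\xi'$, and sends $S_I$ to $S_I-2S_j$. Up to a negligible term, it follows that
$$\mathbb E[(\xi-\xi')S_I^\top]=\mathbb E[(\xi-\xi')S_{j^*}^\top].$$
By Lemma 3, this has norm at most $(C\sqrt\alpha+o(1))\sqrt k$. Choosing $\alpha$ small and then $k_0$ large gives $\|\Gamma/\sqrt k-\gamma\,\mathrm{Id}\|\le\gamma/2$. ∎

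Let $\mathcal F$ be generated by the steps above $I$, by $u_I$ and $\varepsilon_I$, and by the positions outside $B_I$.

**Lemma 5.** $\mathbb E\big[\mathbf 1_U\,|\mathbb E(\hat g\mid\mathcal F)-g|\big]\le rR^{-1/25}$.

*Proof.* On $U$, run the ideal probe with the same $y_I$, points, and randomness, and call its statistic $\xi^{\rm id}$. If step $I$ is regular and has a gap, both probes have the same $\xi$, $j^*$, and $\Lambda_{j^*}$. Apply (6) to each probe with $\mathcal F$-measurable $H$. Lemma 3, (7), and Cauchy–Schwarz give
$$\mathbb E\big[\mathbf 1_U|\mathbb E(\xi-\xi^{\rm id}\mid\mathcal F)|\big]\le CkrR^{-1/20}.$$

Work in the coordinates $y_I$, and let $g_I=\nabla\log\nu(z_I)$. By (T2), the likelihood ratio of the fresh process in $B_I$ to the constant intensity $\nu(z_I)$ is $1+g_I\cdot S_I$, up to an $L^1$ error $C(rkR^{d+1})^2$.

At this constant intensity, $\mathbb E\xi^{\rm id}$ is negligible by (6) and Lemma 3. By (T2), $\mathbb E[\xi^{\rm id}S_I^\top]=\Gamma+O(kLR^{d+1})$. Hence
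$$\mathbb E(\xi^{\rm id}\mid\mathcal F)=\Gamma g_I+O(r/R).$$

Finally, the orientation errors from step $I$ upward sum to $O(JR^{-1/8})$, and the gradient varies by $O(rL)$. Thus $\varepsilon_I\cdots\varepsilon_{J-1}W^{J-I}g_I=g+O(rJR^{-1/8})$. Lemma 4 completes the proof. ∎

All probes share one graph, so it remains to show that their noise averages out. The last step of the next proof is where $d\ge3$ is needed.

**Lemma 6.** Conditioning on the unmarked configuration $\omega$,
$$\mathbb E\,\big|\mathbb E\big[\mathbf 1_U(\hat g-\mathbb E(\hat g\mid\mathcal F))\,\big|\,\omega\big]\big|^2\le r^2/R^2.$$

*Proof.* Let $\sigma$ exchange the marked points in $B_I$ with those of an independent copy of the process. By freshness, it is a measure-preserving involution of $U$. Put $F=\mathbf 1_U(\hat g-\hat g\circ\sigma)$, so that $|F|\le C$.

The quantity to bound is $\mathbb E[F_1\cdot F_2]$, for two probes that are independent given $\omega$ and use separate copies. Denote their centers $z_I$ by $z^1,z^2$, and let $b=R^{1/(100d)}$.

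**Part 1: Spread.** Fix $\omega\in\mathcal G$ and a step $j>I$. For each target, call a vertex *examined* if it lies within $3w_j$ of the target and its mark is at most the smallest mark of a live vertex within $w_j/2$. The vertices of $Q_{j+1}$ also count as examined. The selected vertices are examined. By (R3), the expected number of examined vertices is at most $Cb^d$.

Let $P_j$ consist of these vertices and one shortest path from each live one to each frame vertex. Then $\mathbb E|P_j|\le Cb^d\ell_{j+1}$.

Call the step *fragile* if an examined live vertex has $\big||\hat y_j(v)-\ell_js_i|-h_j\big|\le R^2$ for its target. The examined set does not depend on $h_j$. Given the past and $y_j$, fragility therefore has probability at most $Cb^dR^2/w_j$.

By (5), the conditional density of $z_m$ is at most $\chi_m(z_m-z_{m+1})$, where
$$\chi_m=\mathbf 1_{B(0,\ell_m+3w_{m+1})}/(v_d\ell_m^d)$$
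and $z_J$ is the centroid of $Q_J$. Since $\prod_m\|\chi_m\|_1\le C$, convolution gives, for every measurable set $E$,
$$\mathbb P(U,\,z_I\in E\mid\omega)\le\frac{C\operatorname{vol}E}{\ell_J^d},\qquad\mathbb P(U,\,z_I\in E,\ j\text{ fragile}\mid\omega)\le\frac{C\operatorname{vol}E}{\ell_J^d}\cdot\frac{b^dR^2}{w_j}.$$

**Part 2: Cancellation.** Let $\omega_1,\omega_2,\omega_{12}$ result from exchanging the points in the first ball, the second, or both. Let $\mathcal E$ be the event that both probes satisfy $U$, that $|z^1-z^2|>R^2$, and that all four configurations lie in $\mathcal G$. Exchanges in fixed balls preserve the law. By Part 1, the complement of $\mathcal E$ thus contributes at most $CR^{2d}\ell_J^{-d}$.

Let $\mathcal S_1$ be the event that probe 1 has the same frames above $I$ in $\omega$ and $\omega_2$. Define $\mathcal S_2$ symmetrically.

The map $\sigma_2$ preserves $\mathcal E\cap\mathcal S_1$ and negates $F_2$. There it fixes $F_1$, because steps $j\le I$ use only points within $CR$ of $z^1$. It also preserves $\mathcal S_2$ there: if probe 2 has the same frames in $\omega$ and $\omega_1$, Lemma 1 gives those frames in $\omega_2$ and $\omega_{12}$ as well.

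Consequently, $F_1\cdot F_2$ integrates to zero on $\mathcal E\cap\mathcal S_1$, on $\mathcal E\cap\mathcal S_2$, and on their intersection. Only $\mathcal E\setminus(\mathcal S_1\cup\mathcal S_2)$ remains.

**Part 3: Both probes change.** Let $j_1$ and $j_2$ be the highest steps at which the respective selections change. By symmetry, assume $j_2\le j_1$.

First suppose that some examined vertex of one probe, before or after the other probe's exchange, lies within $R^2$ of the other center. The exchanges preserve measure and their own centers. By Part 1, this event has probability at most $CJb^dR^{2d}\ell_J^{-d}$.

Otherwise, the examined vertices at each changing step are the same before and after the exchange, with the same liveness. Rerouting near the exchanged ball by Proposition 1 shows that their distances to the frame change by at most $CRb^d$. Hence step $j_1$ of probe 1 is fragile.

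A distance can change only if a shortest path in one of the two configurations comes near the exchanged ball. Thus the set $P_{j_2}$ of probe 2, in $\omega$ or in $\omega_1$, comes within $R^2$ of $z^1$. By Lemma 1(b), $\sigma_1$ preserves the fragility of probe 1. At the cost of a factor two, we may therefore take $P_{j_2}$ in $\omega$.

Condition on $\omega$ and probe 2, and apply Part 1. The probability is at most
$$C\sum_{j_2\le j_1}\frac{b^d\ell_{j_2+1}R^{2d}}{\ell_J^d}\cdot\frac{b^dR^2}{w_{j_1}}\le R^{2d+3}\ell_J^{-d}.$$
Finally, $\ell_J^{-d}\le Cr^dR^{10d^2}$, and $r^{d-2}\le r\le R^{-19d^2}$. ∎

**Theorem 1.** Let Assumption 1 hold. There is $c=c(d)>0$ such that, with probability tending to one, some number $m_n$ satisfies
$$|\hat f(a)-\log p(X_a)-m_n|\le n^{-c}\qquad\text{for all }a\in V^*\text{ with }X_a\in\Omega_{n^{-c}}.$$

*Proof.* Put $t_0=L\log^2n$. Negligible events for the Poissonized sample remain negligible for the i.i.d. sample, since $\mathbb P(\mathrm{Poi}(n)=n)\ge c/\sqrt n$. We may therefore assume Proposition 1 with $b=\log^2n$, and regularity at scale $\ell_J$, throughout $\Omega_{t_0}$.

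By a Chernoff bound, all neighbor radii are at most $(k/n)^{1/d}\log n$. Hence valid frames have diameter at most $CL\log n$, even near the boundary.

The live vertices in $\Omega_{t_0}$ lie in one component, which has $n^{1-o(1)}$ vertices. Every other component is tiny or confined to the boundary layer. Thus, in $\Omega_{t_0}$, the live vertices are exactly those of $V^*$.

Lemmas 5 and 6 give $\mathbb E[\,|\bar g-g|;\,Q\text{ valid}]\le CrR^{-1/25}$ in the local model, because the sampling error of $n$ probes is $O(n^{-1/2})$. By (T2), passing to the i.i.d. sample costs probability $O(L^d)$.

Consider the residual $|\Delta(Q)-\log p(q_1)+\log p(q_0)|$, set to zero for invalid frames. It has expectation $O(LR^{-1/25})$ when $q_0\in\Omega_{t_0}$, and it is always $O(L\log n)$. Put $N=nL^d$ and $e=\tilde f-\log p$. Markov's inequality and the optimality of $\tilde f$ give, with probability tending to one,
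$$\sum_{Q\text{ valid}}|e(q_1)-e(q_0)|\le nN^dLR^{-1/30}.$$

Cover $\Omega_{2t_0}$ by grid cubes $Z$ of side $cL$, with $c$ small. Each contains $Nn^{-o(1)}$ live vertices. Let $e_Z$ be the mean of $e$ over them.

By (R2), for each $Z$ there are nearby cubes $Z_1,\dots,Z_d$ with the following property: every choice of live $q_i\in Z_i$, with live $q_0$ in $Z$ or an adjacent cube, is a valid frame. Averaging over these frames gives
$$\sum_Z\Big(\operatorname*{avg}_{a\in Z\text{ live}}|e(a)-e_Z|+\sum_{Z'\sim Z}|e_Z-e_{Z'}|\Big)\le L^{1-d}R^{-1/30}n^{o(1)}.$$

The step function $(e_Z)$ therefore has total variation at most $R^{-1/30}n^{o(1)}$. On a convex set, the $L^1$ distance of a function from its mean is at most $C$ times the diameter times its total variation. Applying this on $\Omega_{2t_0}$ yields $m_n$ with
$$\sum_{a\in V^*\cap\Omega_{3t_0}}|e(a)-m_n|\le n^{1+o(1)}R^{-1/30}.$$

Let $a\in V^*\cap\Omega_{\sqrt\delta}$. The set used for its median lies within $C\delta\log n$ of $a$. By Proposition 1, it has at least $n^{1-o(1)}\delta^d$ elements. Since $\delta^{d+1}=R^{-1/40}$, only a vanishing fraction of them have $|e-m_n|>\delta$. Hence the error at $a$ is $O(\delta\log n)$. ∎

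Distances require one more step, because a single shortest path may take a shortcut along the boundary. Many disjoint paths cannot all do so.

**Theorem 2.** Under Assumption 1, a polynomial-time estimator $\hat d$ satisfies the following with probability tending to one. For some $\kappa_n>0$,
$$\big|\hat d(a,v)/\kappa_n-|X_a-X_v|\big|\le n^{-c}\qquad\text{for all }a,v\in V^*\cap\Omega_{n^{-c}}.$$

*Proof.* Join $a',v'\in V^*$ when $0.6\ell_J\le D(a',v')\le\ell_J$, with weight
$$D(a',v')\,e^{-(\hat f(a')+\hat f(v'))/(2d)}.$$
The local unit $r$ is proportional to $p^{-1/d}$. By (R2) and the preceding proof, edges inside $\Omega_{\sqrt\delta}$ have weight $(1+O(\sqrt\delta))\kappa_n|a'-v'|$ for a common $\kappa_n$.

Put $t=\delta^{1/(10d)}$ and $N'=\lceil nLt^{d+1}\rceil$. Let $\hat d(a,v)$ be the least average weight of $N'$ vertex-disjoint paths between the $D$-balls of radius $t(n/k)^{1/d}$ around $a$ and $v$. This is a minimum-cost flow problem. Assume $a,v\in\Omega_{\sqrt t}$.

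For the lower bound, the paths together use $O(n\sqrt\delta)$ edges with an endpoint outside $\Omega_{\sqrt\delta}$. Each has Euclidean length $O(L\log n)$, so these edges account for $O(t)$ per path on average. Hence $\hat d/\kappa_n\ge|a-v|-Ct\log n$.

For the upper bound, translate $[a,v]$ by an orthogonal grid of spacing $4tL$ and radius $tn^{-o(1)}$. This gives $L^{1-d}n^{-o(1)}$ segments. On each, place waypoints $0.8\ell_J$ local units apart. The balls of radius $tL$ around the waypoints are disjoint, and each contains $n^{1-o(1)}(tL)^d$ live vertices. They provide at least $N'$ disjoint paths of Euclidean length at most $|a-v|+Ct$. ∎

## V. Geometry of the Two-Hop Metric

We now prove the graph estimates used above. Both propositions allow $d+1$ fixed points to be added to the Poisson process.

**Proposition 1.** Let $k\ge k_0$ and $C\le b\le\ell$. Suppose that the intensity on $B(z,\ell+200b)$ is within a factor $1\pm c$ of $k/v_d$. With probability at least $1-C\ell^de^{-cb}$, the following hold in $B(z,\ell)$.

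(a) Every ball of radius $b$ contains at most $Ckb^d$ points and more than $k+1$ live vertices.

(b) Live vertices at distance at most $100b$ are joined by a path of length at most $Cb^d$.

*Proof.* The upper count is a Chernoff bound. Tile space by closed cubes of diameter one. Call a cube in the region *bad* if some ball within distance $100$ of it has a count differing from $k\operatorname{vol}/v_d$ by more than $\epsilon k$, where $\epsilon=\epsilon(d)$ is small.

Bad events have finite-range dependence. By the uniform law of large numbers, their probability tends to zero as $k\to\infty$. Counting connected sets of cubes shows that, with the stated probability, every component of the bad set has diameter at most $b/100$.

Near a good cube, neighbor radii lie in $[0.9,1.1]$ and all balls of radius $0.1$ are occupied. The vertices within distance $10$ of it are therefore joined by paths of bounded length.

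Let $\mathcal O$ be the unbounded component of the complement of the bad set. Vertices within distance $10$ of $\mathcal O$ are live. By (T4), the complement of $\mathcal O$ is the union of the bad components with their holes filled. These sets are nested or disjoint, so every connected set of diameter $b/10$ meets $\mathcal O$. This proves (a), and shows that all neighbor radii are at most $b$.

Next, take points of $\mathcal O$ within $110b$ of each other. They can be joined, avoiding bad cubes, inside the ball of radius $120b$ around the first. To see this, apply (T4), treating the exterior of that ball and the bad components meeting it as one closed set. The resulting chain has at most $Cb^d$ good cubes.

Finally, a live vertex $a$ has a path within $B(a,3b)$ containing a link whose segment meets $\mathcal O$. The segment is covered by the neighbor balls of its endpoints. A neighbor ball meeting a good cube has radius at most two, since otherwise it contains more than $k+1$ points. Thus one endpoint is within distance two of $\mathcal O$.

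Choose a path to that endpoint, within $B(a,3b)$, with the fewest links. Its alternate vertices have pairwise disjoint sets $\mathcal B_v$, so by (a) it has at most $Cb^d$ links. Combining these paths proves (b). ∎

The same counting shows that a given cube lies in $\mathcal O$ with probability tending to one as $k\to\infty$. Thus the expected fraction of vertices outside $V^*$ is arbitrarily small for large $k$ and $n$.

**Proposition 2.** There are intensities $\nu_k$ with $\nu_kv_d/k\to1$ such that the following holds. Let the intensity be $(1+O(L))\nu_k$, and let $\ell\in\{\ell_1,\dots,\ell_J\}$. Then the process is $(z',\ell)$-regular for all $z'\in B(z,\ell)$, except with a probability $\pi(\ell)$ satisfying (2).

*Proof.* **Part 1: Concentration.** Take constant intensity $k/v_d$, a large $\ell$, and $b=\ell^{1/(100d)}$. Define $\tilde D(x,y)$ as the least cost of a chain from $x$ to $y$ made of two kinds of moves:

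- links whose endpoints have neighbor radii at most $b$, at their usual length;
- arbitrary jumps of Euclidean length at most $10b$, at cost $b^{d+1}$ each.

For $x,y\in B(z,20\ell)$, an optimal chain has at most $C\ell b^d$ moves and stays in $B(z,\ell^2)$.

On the event of Proposition 1 for that ball, $\tilde D=D$ on live pairs. Indeed, replace each jump, together with any following run of non-live vertices, by a path between nearby live vertices. This path has length at most $Cb^d\le b^{d+1}$.

Partition space into cubes of side $b$. Each link of a chain is determined by $O(1)$ cubes. If one cube changes, the part of the chain between its first and last affected links can be replaced by $O(1)$ jumps. This also handles the added points.

Thus (T3) applies with $N=C\ell b^d$ and $\lambda=Cb^{d+1}$. Let $m(t)$ be the median of $\tilde D$ at distance $t$. Isotropy and a union bound over a unit net give
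$$|\tilde D(x,y)-m(|x-y|)|\le C\ell^{0.6}\qquad\text{for all }x,y\in B(z,20\ell),$$
except with probability $Ce^{-\ell^c}$.

**Part 2: Linearity.** For $s+t\le20\ell$, we claim that
$$|m(s+t)-m(s)-m(t)|\le C\ell^{0.6}.$$
One direction is the triangle inequality. For the other, a chain between points at distance $s+t$ has disjoint initial and final parts whose displacements are within $10b$ of $s$ and $t$.

Put $\mu(\ell)=m(20\ell)/(20\ell)$ and $\psi(t)=m(t)-\mu(\ell)t$. For $t\le10\ell$, both $\psi(2t)-2\psi(t)$ and $\psi(t)+\psi(20\ell-t)$ are $O(\ell^{0.6})$. Hence $\sup|\psi|\le\frac12\sup|\psi|+C\ell^{0.6}$.

Comparing the same live pair at scales $\ell$ and $\ell'\in[\ell,2\ell]$ gives $|\mu(\ell)-\mu(\ell')|\le C\ell^{-0.4}$. So $\mu(\ell)$ has a limit $\mu_k$, and uniformly in $k$,
$$\big|D(a,v)-\mu_k|a-v|\big|\le C\ell^{0.6}\qquad\text{for all live }a,v\in B(z,10\ell),\tag{8}$$
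except with probability $Ce^{-\ell^c}$.

**Part 3: Fixed scales.** Fix $\ell$ and let $k\to\infty$. The normalized counts in balls, and in intersections of two balls, converge uniformly. Hence all vertices in the region are live with probability tending to one. Link lengths converge to $\max(1/2,|a-v|)$, and so does $D(a,v)$. Together with (8), this gives $\mu_k\to1$.

Set $\nu_k=k/(v_d\mu_k^d)$. By scaling, the slope in (8) at this intensity is one. Proposition 1 and (8) give regularity for $\ell$ large in terms of $\alpha$. The convergence just described gives it for each fixed $\ell$. This proves (2) at constant intensity for $\ell\le R$.

**Part 4: Varying intensity.** On a ball of radius $10R$, the likelihood ratio has second moment at most $\exp(CkR^dL^2)\le2$, by (T2). Cauchy–Schwarz transfers the preceding bounds for $\ell\le R$, including (R2) with error $C\ell^{0.6}$.

For $\ell>R$, Proposition 1 gives (R1) and (R3). By a union bound, the sharper form of (R2) holds throughout the ball at scale $R'=R^{0.7}$. For the lower bound in (R2), cut a path each time it has moved distance $R'$. For the upper bound, concatenate paths between live vertices spaced about $R'$ apart along the segment. The total error is at most
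$$C\ell(R')^{-0.4}+CR'\le\alpha\ell R^{-1/4}.$$
This is the tolerance required in (R2). ∎

## VI. Conclusion

For $d\ge3$, a constant number of neighbors per point determines the sampling density and the Euclidean geometry on the largest component, at a polynomial rate. Neither polynomial degree nor connectivity is needed. The argument rests on one observation: a threshold decision made with a gap equals its noise-free version, which gives an exact reflection symmetry. Our variance bound gives no margin when $d=2$, and we do not determine the smallest admissible $k$.
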